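# The time complexity of constant time approximation algorithms for *K*-median and *K*-means clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** In any metric space of diameter one, a sample whose size depends only on $k$ and $\epsilon$ yields $k$ centers of *K*-median cost at most $2Opt+\epsilon$. Ben-David's algorithm finds them by exhaustive search, in time about $(1/\epsilon)^{2k}$. We ask how much time this guarantee requires. For every fixed $k\ge 15$ we attain it in time $(1/\epsilon)^{k-1+o(1)}$, and we prove that the exponent $k-1$ is optimal under the randomized Strong Exponential Time Hypothesis. We also show that, unless NP = RP, no sample-based algorithm attains even the factor $2+10^{-8}$ in time polynomial in $k$. The statistically optimal factor is therefore out of reach of efficient algorithms. Extra centers remove the obstacle: the cost $2Opt+\epsilon$ can be reached in time polynomial in $k$ and $1/\epsilon$ with $3k$ centers, but not with $(2-\delta)k$ centers unless NP = RP. All the results hold for *K*-means, with the approximation factor 4 in place of 2. The lower bounds allow the algorithm to know the metric space and to place centers anywhere in it.

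**Keywords** k-median clustering · k-means clustering · Sample-based clustering · Fine-grained complexity · Description schemes

## 1 Introduction

This paper is about the following question:

> A learner sees an i.i.d. sample from an unknown distribution over a metric space. The sample is large enough to contain a good set of cluster centers. How long does it take to find centers that are as good?

Ben-David (2007) studied algorithms that cluster a sample and use the resulting centers for the whole domain. He proved that $\widetilde O(k/\epsilon^2)$ random points contain $k$ centers whose *K*-median cost is at most $2Opt+\epsilon$, where $Opt$ refers to the best $k$ centers in the entire space. For *K*-means the factor is 4. Neither factor can be lowered if the sample size is to be independent of the space.

His Theorem 7 offers two ways to use this fact. Trying all $k$-subsets of the sample keeps the factor 2 and takes time about $(k/\epsilon^2)^k$. Running a polynomial time $\alpha$-approximation on the sample gives the factor $2\alpha$. One might hope to have both the factor 2 and polynomial time. The algorithm does not have to find the best centers in the sample. It only has to do as well as a random representative of each optimal cluster.

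We show that this easier task still requires exhaustive search, and we identify the size of the search.

1. For fixed $k\ge15$, the optimal running time is $(1/\epsilon)^{k-1\pm o(1)}$ (Theorems 1 and 4).
2. In time polynomial in $k$, the best factor is strictly larger than 2, even for constant $\epsilon$ (Theorem 2).
3. In time polynomial in $k$ and $1/\epsilon$, the factor 2 requires $(2-o(1))k$ centers, and $3k$ centers suffice (Theorems 3 and 5).

The first lower bound assumes the randomized Strong Exponential Time Hypothesis, and the other two assume NP ≠ RP.

The lower bounds have two ingredients. We first make the optimal centers statistically impossible to identify, so that only data points are useful as centers. This alone does not make the factor 2 hard. In the usual encoding of a hitting set instance the data points are the sets to be hit, and any maximal disjoint family of them attains the factor 2. The second ingredient is a system of additional data points, at slightly different distances, which rules out that solution and forces the algorithm to exhibit a hitting set.

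### 1.1 The view from combinatorial optimization

When the possible centers are listed in the input, reductions from covering problems show that the factors $1+2/e$ for *K*-median and $1+8/e$ for *K*-means cannot be improved (Guha and Khuller, 1999; Jain, Mahdian and Saberi, 2002). A recent preprint matches the first of these in polynomial time, up to an arbitrarily small loss (OpenAI, 2026). Our construction starts from the same encoding. Note that $1+2/e<2$. Thus neither a limit on time nor a limit on the sample size pushes the *K*-median factor above 2 by itself. Theorem 2 shows that the two limits together do.

The closest earlier work concerns clustering without a list of possible centers. Cohen-Addad, Karthik and Lee (2021) prove that factors below 2 and 4 are NP-hard in $\ell_\infty$, and observe that exhaustive search over the data attains 2 and 4. Chakrabarty, Negahbani and Sarkar (2022) develop linear programs for this setting, which we use in Theorem 5. Goyal, Jaiswal and Kumar (2020) obtain the factors $2+\gamma$ and $4+\gamma$ in time $(k/\gamma)^{O(k)}\mathrm{poly}(n)$ when the $n$ data points may serve as centers. Greedy methods approach these factors with $O(k\log(1/\epsilon))$ centers (see Hsu and Telgarsky, 2016).

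Conditional running time lower bounds are known for metric 2-median with listed centers (Karthik et al., 2026) and for Euclidean $(1+\epsilon)$-approximation (Karthik and Minzer, 2026). We know of no earlier running time lower bound of this kind that applies at the factors 2 and 4.

## 2 The formal setup

We treat the two objectives together. Throughout, $z=1$ for *K*-median and $z=2$ for *K*-means.

**Definition 1 (Risk).** Let $(X,d)$ be a metric space with $d\le1$, and let $P$ be a distribution over $X$. For a finite nonempty $C\subseteq X$,
$$R(P,C)=\mathrm E_{x\sim P}\,\min_{c\in C}d(x,c)^z,\qquad Opt_k(P)=\inf_{|C|\le k}R(P,C).$$
For a sample $S$, we write $R(S,C)$ for the risk under the empirical distribution.

**Definition 2 (Sample-based approximation).** An *$(\alpha,\ell)$-approximation* is a randomized algorithm that, given $k$, $\epsilon$ and i.i.d. samples from $P$, outputs at most $\ell=\ell(k)$ centers $C\subseteq X$. For every $X$ and $P$, with probability at least $2/3$,
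$$R(P,C)\le\alpha\,Opt_k(P)+\epsilon .$$
Its sample size and running time are bounded by functions of $k$ and $\epsilon$ alone.

Time is measured on a RAM with words of logarithmic length. Drawing a sample point takes one step, and so does evaluating the distance between two sample points. The algorithm has read-only access to a description of $X$. It may use any other point of $X$, in a distance evaluation or in its output, at a cost equal to the length of that point's name.

Our own algorithms use only sample points. They need only $O(\log(k/\epsilon))$ bits of each distance, since rounding distances up to a grid preserves the triangle inequality. We ignore this rounding below.

### 2.1 Concrete hard problems

The *randomized Strong Exponential Time Hypothesis* (SETH; Impagliazzo and Paturi, 2001) says that for every $\zeta>0$ there is an $r$ such that no bounded-error algorithm decides $r$-SAT on $n$ variables in time $O(2^{(1-\zeta)n})$.

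A *hitting set* of a hypergraph is a set of vertices that meets every edge. We use two known results on approximating the smallest one.

- In graphs of maximum degree 3, every constant factor below $100/99$ is NP-hard (Chlebík and Chlebíková, 2006).
- In $r$-uniform hypergraphs, $r\ge3$, every constant factor below $r-1$ is NP-hard (Dinur et al., 2005).

### 2.2 The basic tool: hidden centers

**Definition 3 (Pattern).** A *pattern* consists of a finite set $V$ of *types*, a finite set $B$ of *hub types*, weights $w(v)\ge0$ with sum $Z>0$, and lengths $\lambda(v,b)\in[1,3]$ for $v\in V$ and $b\in B$. For $v,v'\in V$, possibly equal, put
$$D(v,v')=\min\Big\{3,\ \min_{b\in B}\big(\lambda(v,b)+\lambda(v',b)\big)\Big\}.$$
For $J\subseteq B$ and $Q\subseteq V$, put
$$\mathrm{hub}(J)=\sum_v w(v)\min_{b\in J}\lambda(v,b)^z,\qquad \mathrm{cost}(Q)=\sum_v w(v)\min_{v'\in Q}D(v,v')^z,$$
where an empty minimum is $3^z$. Let $\mathrm{hub}_k=\min_{|J|\le k}\mathrm{hub}(J)$.

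**Definition 4 (The space of a pattern).** Fix an integer $m$ and a finite field $F$. The space $X$ consists of *clients* $(v,s,y)\in V\times F\times F$ and *hubs* $(b,h)$, where $b\in B$ and $h$ is a polynomial over $F$ of degree at most $m$. For distinct points, $3d$ equals

- $D(v,v')$ between clients of types $v$ and $v'$;
- $2$ between two hubs;
- $\lambda(v,b)$ between $(v,s,y)$ and $(b,h)$ if $h(s)=y$, and $3$ if $h(s)\neq y$.

The distribution $P_h$ picks $v$ with probability $w(v)/Z$, picks $s\in F$ uniformly, and returns $(v,s,h(s))$.

**Claim 1.** *The function $d$ is a metric.*

**Proof:** The nonzero values of $3d$ lie in $[1,3]$. In a violated triangle inequality both short sides would therefore be below 2, so each would join a client to a hub with $h(s)=y$. A path client–hub–client has length at least $D(v,v')$ by definition. A path hub–client–hub has length at least 2. □

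The space does not depend on the polynomial that generates the data. The next lemma says that an algorithm with $m$ samples can make no use of the hubs, although it must compete with them.

**Lemma 1.** *Suppose that an $(\alpha,\ell)$-approximation uses at most $m$ samples for given $k$ and $\epsilon\le1$, and let $|F|\ge6(m+\ell)/\epsilon$. Run it on $P_h$ for a uniformly random $h$, and let $Q$ be the set of types of the clients in its output. With probability at least $1/2$,*
$$\mathrm{cost}(Q)\le\alpha\,\mathrm{hub}_k+2\cdot3^zZ\epsilon .$$

**Proof:** Let $C$ be the output. Call a client $(v,s,y)$ *exceptional* if it belongs to $C$, or if $g(s)=y$ for some hub $(b,g)\in C$.

Condition on the sample and on the algorithm's coins, and draw a fresh point $(v,s,h(s))$. With probability at least $1-m/|F|$, the argument $s$ does not occur in the sample. In that case $h(s)$ is uniform, because the values of $h$ at any $m+1$ distinct arguments are independent and uniform. Given $v$ and $s$, each center makes at most one value of $y$ exceptional.

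The expected $P_h$-mass of the exceptional clients is thus at most $(m+\ell)/|F|\le\epsilon/6$. By Markov's inequality, this mass is at most $\epsilon$ with probability at least $5/6$.

A non-exceptional client $x$ of type $v$ satisfies $(3d(x,C))^z=\min_{v'\in Q}D(v,v')^z$. So, on this event,
$$R(P_h,C)\ge\frac{\mathrm{cost}(Q)}{3^zZ}-\epsilon .$$
The centers $\{(b,h):b\in J\}$ show that $Opt_k(P_h)\le \mathrm{hub}_k/(3^zZ)$. The approximation guarantee holds together with the event above with probability at least $2/3-1/6$, and the lemma follows. □

For example, take one type, one hub type and $\lambda=1$. Then $\mathrm{hub}_k=Z$, while $\mathrm{cost}(Q)\ge2^zZ$ for every $Q$. Letting $\epsilon\to0$ confirms that no factor below $2^z$ is attainable in any running time.

## 3 Lower bounds for sample-based clustering in the general setting

Let $(U,E)$ be a hypergraph with $N$ vertices and $M\ge1$ nonempty edges. Let $1\le\kappa\le N$ and $k=\kappa+1$.

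**Definition 5 (Hitting set pattern).** The parameters are $0\le\theta\le\eta\le1/8$ and $W,A\ge0$. The types are the vertices, the edges and an *anchor* $a$. The hub types are $b_0$ and $b_u$ for $u\in U$. The weights and lengths are as follows, and all unlisted lengths equal 3.

| Type | Weight | Lengths |
|---|---|---|
| edge $e$ | $1$ | $\lambda(e,b_u)=1+2\eta$ for $u\in e$ |
| vertex $u$ | $W$ | $\lambda(u,b_u)=1$ and $\lambda(u,b_0)=1+\eta$ |
| anchor $a$ | $A$ | $\lambda(a,b_0)=1+\eta-\theta$ |

The only values of $D$ below 3 are
$$\begin{aligned}
&D(u,u)=2, && D(u,u')=2+2\eta\quad(u\ne u'),\\
&D(u,e)=2+2\eta\quad(u\in e), && D(e,e')=2+4\eta\quad(e\cap e'\ne\emptyset),\\
&D(u,a)=2+2\eta-\theta, && D(a,a)=2+2\eta-2\theta .
\end{aligned}$$

A center of edge type serves many edges, but it serves its own vertices no better than an unrelated vertex does. The vertex weights therefore push the algorithm to spend $\kappa$ centers on vertices. The anchor takes up the last center.

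To make this precise, let
$$\phi(t)=\frac{(2+t)^z-2^z}{z2^{z-1}},\qquad \Delta=W\phi(2\eta).$$
The function $\phi$ is either $t$ or $t+t^2/4$, so its slope on $[0,1]$ lies in $[1,3/2]$. In particular $2\eta W\le\Delta\le3\eta W$.

For a set $Q$ of types, let $q=|Q\cap U|$. Let $H(Q)\subseteq U$ consist of the vertices in $Q$ and all the vertices of the edges in $Q$. Let $\nu$ be the number of edges disjoint from $H(Q)$. Define
$$\sigma(Q)=\frac\nu2+(\kappa-q)\Delta+A\theta\,\mathbf 1[a\notin Q]-3\eta M-2\theta WN .$$

**Lemma 2.** *If there is a hitting set of size $\kappa$, then for every $Q$,*
$$\mathrm{cost}(Q)-2^z\,\mathrm{hub}_k\ \ge\ z2^{z-1}\sigma(Q).$$

**Proof:** Let $J$ consist of $b_0$ and the hub types of the hitting set. Since $2^z(1+t)^z=(2+2t)^z$,
$$\frac{2^z\,\mathrm{hub}(J)-2^zZ}{z2^{z-1}}=M\phi(4\eta)+(N-\kappa)\Delta+A\phi(2\eta-2\theta). \tag{1}$$
Writing $D(v,Q)=\min_{v'\in Q}D(v,v')$, with $D(v,\emptyset)=3$, we also have
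$$\frac{\mathrm{cost}(Q)-2^zZ}{z2^{z-1}}=\sum_vw(v)\,\phi\big(D(v,Q)-2\big). \tag{2}$$
We compare the two expressions class by class.

- An edge that meets $H(Q)$ contributes at least $\phi(2\eta)\ge\phi(4\eta)-3\eta$ to (2). Any other edge contributes $\phi(1)\ge\phi(4\eta)+1/2$. The edges together contribute at least $M\phi(4\eta)+\nu/2-3\eta M$.
- Each of the $N-q$ vertices outside $Q$ contributes at least $W\phi(2\eta-\theta)\ge\Delta-2\theta W$. The vertices in $Q$ contribute zero.
- The anchor contributes $A\phi(2\eta-2\theta)$ if $a\in Q$. Otherwise it contributes at least $A\phi(2\eta-\theta)\ge A\phi(2\eta-2\theta)+A\theta$.

Subtract (1) from (2) and use $\mathrm{hub}_k\le\mathrm{hub}(J)$. □

Since $\mathrm{hub}_k\le3^zZ$ and $3^z/(z2^{z-1})\le3$, the two lemmas give the following.

**Corollary 1.** *Suppose that there is a hitting set of size $\kappa$, and run a $(2^z+\gamma,\ell)$-approximation, $\gamma\ge0$, as in Lemma 1. With probability at least $1/2$,*
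$$\sigma(Q)\le3Z(\gamma+2\epsilon).$$

Such a run is cheap to simulate. We take $m$ to be the algorithm's time bound and $|F|$ to be the least admissible power of two. We never construct $h$: whenever a new argument $s$ is sampled, we give it an independent uniform value and store the pair. The incidences and the pairs of intersecting edges are tabulated in $O(NM^2)$ operations. Distances to a hub named by the algorithm are found by Horner's rule. After the preprocessing, the simulation therefore has only polylogarithmic overhead.

Our three lower bounds come from three choices of the parameters.

**Theorem 1.** *Assume randomized SETH. For every fixed $k\ge3$ and $\zeta>0$, no $(2^z,k)$-approximation runs in time $O((1/\epsilon)^{k-1-\zeta})$.*

**Proof:** Suppose that one does, with $\zeta\le1$ without loss of generality. Let $\kappa=k-1$.

We encode an $r$-CNF formula on $n$ variables as in Pătraşcu and Williams (2010). Split the variables into $\kappa$ blocks of size at most $\lceil n/\kappa\rceil$. The vertices are the assignments to single blocks. Each block gives an edge consisting of its assignments, and each clause gives an edge consisting of the assignments that satisfy it. A hitting set of size $\kappa$ exists exactly when the formula is satisfiable. Here $N=O(2^{n/\kappa})$ and $M=\mathrm{poly}(n)$.

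Choose
$$\eta=\frac1{20M},\quad \theta=\frac{\eta}{10N},\quad W=10M,\quad A=400NM,\quad \epsilon=\frac1{30Z}.$$
Then $Z\le411NM$, $\ 1\le\Delta\le3/2$, and
$$\sigma(Q)=\frac\nu2+(\kappa-q)\Delta+2\cdot\mathbf 1[a\notin Q]-\frac14 .$$

If the formula is satisfiable, then with probability at least $1/2$, Corollary 1 yields a set $Q$ with $|Q|\le\kappa+1$ and $\sigma(Q)\le1/5<1/4$. Consider such a set.

- If $a\notin Q$, then $\sigma(Q)\ge-3/2+2-1/4=1/4$. Hence $a\in Q$, and so $q\le\kappa$.
- It follows that $\nu/2+(\kappa-q)\Delta<1/2$, which forces $\nu=0$ and $q=\kappa$.

Thus $Q$ consists of the anchor and $\kappa$ vertices, and these vertices form a hitting set. We accept if the output contains such a hitting set, and repeat the run to reduce the error.

The total time is
$$\big(2^{n/\kappa}+2^{(1-\zeta/\kappa)n}\big)\,\mathrm{poly}(n).$$
Since $\kappa\ge2$ and the saving in the exponent does not depend on $r$, this contradicts the hypothesis. □

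**Theorem 2.** *Unless NP = RP, no $(2^z+10^{-8},k)$-approximation runs in time polynomial in $k$, even for the fixed accuracy $\epsilon=10^{-8}$.*

**Proof:** Take a graph of maximum degree 3 without isolated vertices. We try every $\kappa$ and keep the smallest hitting set found, so it suffices to consider the optimal $\kappa$. We may assume $\kappa\ge1250$, since smaller optima can be found by exhaustive search. Note that $M\le3\kappa$ and $N\le4\kappa$.

Choose $\eta=1/2500$, $W=625$ and $A=\theta=0$. Then $1/2\le\Delta\le3/4$ and $Z\le2503\kappa$. With probability at least $1/2$, Corollary 1 gives
$$\sigma(Q)\le9\cdot10^{-8}Z\le\eta\kappa .$$
Let $j=k-q\ge0$, which bounds the number of edges in $Q$. The last inequality reads
$$\frac\nu2+j\Delta\le\eta\kappa+3\eta M+\Delta\le10\eta\kappa+\frac34 ,$$
so $\nu+j\le0.008\kappa+1.5$. Add to $H(Q)$ one endpoint of each edge that it misses. The result is a hitting set of size at most
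$$q+2j+\nu=\kappa+1+j+\nu\le1.008\kappa+2.5\le1.01\kappa .$$
As $1.01<100/99$, this puts NP inside BPP, which implies NP = RP. □

**Theorem 3.** *Unless NP = RP, there is no $\delta\in(0,1]$ for which a $(2^z,(2-\delta)k)$-approximation runs in time polynomial in $k$ and $1/\epsilon$.*

**Proof:** Take an $r$-uniform hypergraph with $r=\lceil4/\delta\rceil$. As before, we may assume that $\kappa$ is the size of a smallest hitting set and that $\kappa\ge2r$. Choose
$$\eta=\frac1{100NM},\quad W=10M,\quad A=\theta=0,\quad\epsilon=\frac{\eta M}{6Z}.$$
Then $1/\epsilon$ is polynomial in $N$ and $M$, and $20\eta M\le\Delta\le30\eta M$. With probability at least $1/2$ we obtain $\sigma(Q)\le\eta M$.

If $q<\kappa$, then $\sigma(Q)\ge17\eta M$. Hence $q\ge\kappa$. Moreover,
$$\nu/2\le4\eta M+N\Delta\le34\eta NM<1/2,$$
so $H(Q)$ is a hitting set. With $\ell=(2-\delta)(\kappa+1)$, its size is at most
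$$q+r(\ell-q)\le\kappa+r(\ell-\kappa)\le\kappa+r(1-\delta)\kappa+2r\le(r-2)\kappa .$$
This approximation factor is NP-hard, so again NP = RP. □

## 4 Algorithms for *K*-median and *K*-means

We first match Theorem 1. For fixed $k$, a list of $O(1/\epsilon)$ random points contains an adequate representative of every cluster, which leaves $O(\epsilon^{-k})$ tuples to examine. The largest cluster saves one more factor of $1/\epsilon$. Either its adequate representatives are common, or it has rare ones that are much better than needed. In the second case the other clusters can be handled less accurately.

The tuples are then evaluated all at once by a matrix product, as in the dominating set algorithm of Eisenbrand and Grandoni (2004). We use the result of Le Gall (2012) that a $K\times K^{0.3}$ matrix can be multiplied by a $K^{0.3}\times K$ matrix in $K^{2+o(1)}$ operations.

**Theorem 4.** *For every fixed $k\ge15$ there is a $(2^z,k)$-approximation that runs in time $(1/\epsilon)^{k-1+o(1)}$. For every fixed $k\ge2$ there is one that runs in time $(1/\epsilon)^{k+1+o(1)}$.*

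**Proof:** It suffices to obtain additive error $10\epsilon$ for small $\epsilon$. The constants below may depend on $k$. Let $\Sigma=\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,2]$ and $L=|\Sigma|=O(\log(1/\epsilon))$.

For each $s\in\Sigma$, draw independent lists of sample points $S_1^s,\dots,S_k^s$ with
$$|S_1^s|=\lceil3kLs/\epsilon\rceil,\qquad |S_i^s|=\lceil2k^2\ln(20k)/s\rceil\quad(i\ge2).$$
The *candidates* are the tuples in $S_1^s\times\dots\times S_k^s$, over all $s$. Since $s\ge\epsilon$, each scale has $O(Ls^{2-k}/\epsilon)=O(L\epsilon^{1-k})$ candidates.

*Some candidate is good.* Fix $k$ centers $C^*$ with $R(P,C^*)\le Opt_k(P)+\epsilon$. Let $X_1,\dots,X_k$ be their Voronoi cells, with masses $p_i$, numbered so that $p_1\ge1/k$. Put $Y(x)=d(x,C^*)^z$ and $\mu_i=\mathrm E[Y\mid X_i]$, with $\mu_i=0$ if $p_i=0$.

For $x,x_i\in X_i$ we have $d(x,x_i)^z\le2^{z-1}(Y(x)+Y(x_i))$. Serving $X_i$ from $x_i$ therefore contributes at most
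$$2^zp_i\mu_i+2^{z-1}p_i\big(Y(x_i)-\mu_i\big) \tag{3}$$
to the risk. Serving it from an arbitrary point contributes at most $p_i$.

On $X_1$, the variable $T=\max\{0,\mu_1+2\epsilon-Y\}$ lies in $[0,2]$ and has conditional mean at least $2\epsilon$. It also satisfies
$$T\le\epsilon+\sum_{s\in\Sigma}s\,\mathbf 1[T\ge s].$$
Hence some $s\in\Sigma$ has $P(T\ge s\mid X_1)\ge\epsilon/(Ls)$. Fix this $s$. The set
$$G_1=\{x\in X_1:Y(x)\le\mu_1+2\epsilon-s\}$$
has mass at least $\epsilon/(kLs)$.

Let $\tau=s/k^2$. For $i\ge2$, put $G_i=X$ if $p_i\le\tau$. Otherwise put $G_i=\{x\in X_i:Y(x)\le\mu_i+\tau/p_i\}$, in which case Markov's inequality gives
$$P(G_i)\ge p_i\,\frac{\tau/p_i}{\mu_i+\tau/p_i}\ge\frac\tau2 .$$
With probability at least $1-e^{-3}-1/20>0.9$, every list $S_i^s$ contains a point of $G_i$. By (3), the risk of the resulting candidate is at most
$$2^zR(P,C^*)+2^{z-1}\big(p_1(2\epsilon-s)+(k-1)\tau\big).$$
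Since $p_1s\ge s/k\ge(k-1)\tau$, this is at most $2^zOpt_k(P)+8\epsilon$.

*Selecting a candidate.* Draw $n=O(\epsilon^{-2}\log(1/\epsilon))$ fresh pairs $(y_j,t_j)$, where $y_j\sim P$ and $t_j$ is independent and uniform in $[0,1]$. Put $\beta_j(c)=\mathbf 1[d(y_j,c)^z>t_j]$. For every tuple,
$$\mathrm E\prod_{i=1}^k\beta_j(c_i)=R(P,\{c_1,\dots,c_k\}).$$
By Hoeffding's inequality and a union bound, with probability at least $0.9$ the average of these products over $j$ is within $\epsilon$ of the risk for all candidates. The candidate with the least average then has risk at most $2^zOpt_k(P)+10\epsilon$. Computing the averages directly takes time $(1/\epsilon)^{k+1+o(1)}$.

*Faster evaluation.* Let $k_1=\lceil(k-1)/2\rceil$ and $k_2=\lfloor(k-1)/2\rfloor$. For each scale, form a matrix with one row for each tuple from the first $1+k_1$ lists. Its $j$th entry is the product of $\beta_j$ over that tuple. Form a second matrix in the same way, with one column for each tuple from the last $k_2$ lists. The product of the two matrices contains all the required sums.

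There are $O(L\epsilon^{-k_1})$ rows and $O(\epsilon^{-k_2})$ columns. Put $K=\lceil\epsilon^{-k_2}\rceil$. If $k\ge15$, then $k_2\ge7$, so $n\le K^{0.3}$ for small $\epsilon$. Computing the product in $K\times K$ blocks takes time $(1/\epsilon)^{k_1+k_2+o(1)}=(1/\epsilon)^{k-1+o(1)}$. This also covers the time needed to build the matrices. □

We next complement Theorem 3. The linear program below, and its use within the ellipsoid method, follow Chakrabarty, Negahbani and Sarkar (2022). The greedy selection goes back to Plesník (1987), and random thresholds to Shmoys, Tardos and Aardal (1997). Combining such a selection with independent sampling is an idea of Chudak and Shmoys (2003). Here we divide a fixed budget between the two parts so that nothing is lost in the factor $2^z$.

**Theorem 5.** *There is a $(2^z,3k)$-approximation that runs in time polynomial in $k$ and $1/\epsilon$.*

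**Proof:** Assume that $1/\epsilon$ is an integer, and fix $C^*$ as above. Take a sample $S$ of size $m=\widetilde O(k/\epsilon^2)$. With probability at least $0.9$, empirical and true risks differ by at most $\epsilon$ for $C^*$ and for all sets of at most $3k$ sample points. This follows from Hoeffding's inequality and a union bound over the positions of the centers in the sample (Ben-David, 2007, Theorem 4). It therefore suffices to find such a set $C$ with $R(S,C)\le2^zR(S,C^*)+O(\epsilon)$.

*The relaxation.* Let $t$ range over $\{0,\epsilon,\dots,1-\epsilon\}$. Call a set of pairs $(x,t)$, with $x\in S$, *separated* if $d(x,x')>t+t'$ for any two of its members. We use variables $y_x\ge0$ and $u_{x,t}\in[0,1]$, subject to
$$\sum_xy_x=k,\qquad \sum_{x':\,d(x,x')\le2t}y_{x'}\ge u_{x,t}, \tag{4}$$
$$\sum_{(x,t)\in I}u_{x,t}\le k\quad\text{for every separated }I. \tag{5}$$
The objective is
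$$\Lambda=\frac1m\sum_{x,t}\big((t+\epsilon)^z-t^z\big)(1-u_{x,t}).$$

Set $u_{x,t}=\mathbf 1[d(x,C^*)\le t]$, and put one unit of $y$ on the sample point nearest to each of the $k$ centers. The triangle inequality gives (4). It also gives (5), since separated pairs with $u_{x,t}=1$ are served by different centers. This solution has $\Lambda\le R(S,C^*)+2\epsilon$.

Given any vector $u$ and a threshold $\rho\in[1/2,1]$, scan the pairs with $u_{x,t}\ge\rho$ in order of increasing $t$. Keep a pair whenever the kept set remains separated, and call the result $I_\rho$. For every scanned pair $(x,t)$, some point of $I_\rho$ lies within $2t$ of $x$.

As $\rho$ varies there are only polynomially many sets $I_\rho$. Run the ellipsoid method on (4), (5) and an upper bound on $\Lambda$, checking (5) only for these sets. Stop as soon as the current point passes all checks. If the system is feasible, this happens in polynomial time. By trying all multiples of $\epsilon$ as the bound, we obtain a point satisfying (4), with
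$$\Lambda\le R(S,C^*)+3\epsilon\qquad\text{and}\qquad |I_\rho|\le k/\rho\ \text{ for all }\rho .$$

*Rounding.* Choose $\rho$ uniformly in $[1/2,1]$. Let $C$ consist of the points of $I_\rho$ and of $3k-|I_\rho|$ independent draws from the distribution $y/k$.

Fix $(x,t)$, and write $u=u_{x,t}$ and $f(\rho,u)=e^{-(3-1/\rho)u}$. By (4) and the covering property of $I_\rho$,
$$\Pr[d(x,C)>2t]\le\mathrm E\big[\mathbf 1[\rho>u]\,f(\rho,u)\big].$$
We claim that the right side is at most $1-u$. The function $f(\cdot,1/2)$ is convex and decreasing, so
$$\mathrm Ef(\rho,1/2)\le\frac{e^{-1/2}+e^{-1}}2<\frac12 .$$

- For $u\le1/2$, convexity in $u$ and $f(\rho,0)=1$ give $\mathrm Ef(\rho,u)\le1-u$.
- For $u>1/2$, the event $\rho>u$ has probability $2(1-u)$. We have $f(\rho,u)\le f(\rho,1/2)$, and conditioning on this event only lowers the mean of $f(\rho,1/2)$.

This proves the claim. Finally,
$$\big(d(x,C)/2\big)^z\le\sum_t\big((t+\epsilon)^z-t^z\big)\,\mathbf 1[d(x,C)>2t],$$
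so $\mathrm E\,R(S,C)\le2^z\Lambda$. By Markov's inequality, the best of $O(1/\epsilon)$ independent roundings has $R(S,C)\le2^z\Lambda+\epsilon$ with probability at least $0.9$. □

### 4.1 Implications for running time and for description schemes

Theorems 1 and 4 together answer the opening question.

**Corollary 2.** *Assume randomized SETH and fix $k\ge15$. The infimum of the exponents $c$ for which a $(2^z,k)$-approximation runs in time $O((1/\epsilon)^c)$ is exactly $k-1$.*

In Ben-David's terminology, the description scheme that lists $k$ sample points is $2^z$-m-covering: a description within the factor $2^z$ always exists. Theorems 3 and 5 show that a description of this quality that can be *found* efficiently needs between $(2-o(1))k$ and $3k$ centers. Richer schemes that compute new centers from the sample do not escape the lower bound, since Definition 2 permits arbitrary points of $X$.

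The construction also has an unconditional consequence. Chakrabarty, Negahbani and Sarkar (2022) ask for the worst ratio between the *K*-median cost of the best $k$ data points and that of the best fractional solution over all of $X$. They note that it lies between 2 and 4.

The ratio is strictly larger than 2. Take the complete graph on four vertices, with $z=1$, $\kappa=2$, the parameters of Theorem 1 and data distributed as $P_h$. Opening $(b_0,h)$ fully and each $(b_u,h)$ to the extent $1/2$ attains the value used in (1). No hitting set of size 2 exists, so the proof of Theorem 1 shows that $\sigma(Q)\ge1/4$ whenever $|Q|\le3$. By the computation in Lemma 2, the risk of any three data points exceeds twice the fractional value by at least $1/(12Z)-3/|F|$. This is positive for large $F$.

## 5 Conclusions

The factors 2 and 4 follow from a single use of the triangle inequality, but attaining them is computationally hard. Under standard assumptions, it takes time $(1/\epsilon)^{k-1\pm o(1)}$ for fixed $k\ge15$, and superpolynomial time when $k$ grows. Allowing three times as many centers brings the time down to a polynomial.

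Several quantities remain undetermined. For $3\le k\le14$, we only place the exponent between $k-1$ and $k+1$. The margin $10^{-8}$ in Theorem 2 was not optimized, and we do not know the best factor attainable in time polynomial in $k$. Nor do we know where between $2k$ and $3k$ centers the problem becomes easy.
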